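# Limits of Derandomizing Quasi-Uniform Sampling for Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Grant, Könemann and Sharpe showed that an $L$-deep set cover instance of linear *shallow cell complexity* (SCC) has a random cover containing each set with probability $O(1/L)$. They also showed how to replace this distribution by a polynomial list of covers. The best conceivable list would have $\Omega(L)$ covers and use each set $O(1)$ times.

We show that such a list need not exist. We construct non-geometric instances with SCC $O(nk^3)$ in which, for every $t$, a list of covers that uses each set at most $t$ times has fewer than $3t^2L^{1-2^{-t}}$ members. A quasi-uniform distribution on these instances therefore needs $\Omega(L\log\log L)$ covers in its support. This is tight up to a factor $L^{o(1)}$: every $L$-deep instance of linear SCC has a quasi-uniform distribution on $L^{1+o(1)}$ covers, however many sets it has.

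We also consider instances in which each element lies in exactly $L$ sets and any $n$ sets define at most $(s+\frac12)n$ cells of depth two. For these, assuming linear SCC, $s+1$ uses of each set are necessary and sufficient to guarantee a growing number of covers. The number then guaranteed is $L^{1/s}$, up to logarithmic factors.

## 1 Introduction

A *set cover* instance is a $0,1$ matrix with a row for each element and a column for each set. We write $V$ for its set of $N$ columns, and identify a row with the set of columns in which it has a one. A *cover* is a set of columns that meets every row. The instance is *$L$-deep* if every row has size at least $L$, and *$L$-uniform* if every row has size exactly $L$.

Varadarajan [16] reduced weighted set cover to finding a *quasi-uniform* random cover of an $L$-deep instance, that is, one containing each column with small probability. Chan, Grant, Könemann and Sharpe [5] obtained the optimal probability $O(1/L)$ for every instance of linear shallow cell complexity. This gave constant-factor approximations for weighted disk cover, for capacitated covering with network matrices, and for several other problems.

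The random cover does not depend on the weights, and neither does its derandomization in [5, §3]. There, limited independence yields a list of $N^{O(1)}$ covers, and the algorithm takes the cheapest. Sampling from the distribution shortens the list to $O(L\log N)$ covers. A list must have $\Omega(L)$ members, and to our knowledge no better lower bound was known.

The same question arises in *cover decomposition*, which asks for many disjoint covers. Bollobás et al. [4] point out that a quasi-uniform distribution is a fractional solution to this problem. For translates of a convex polygon, $\Omega(L)$ disjoint covers exist [10]. For disks even two may fail to exist [13, 14], and there are hitting set instances for disks in which any three solutions share a point [7]. These examples leave open whether a bounded amount of overlap always recovers $\Omega(L)$ covers. We show that linear shallow cell complexity does not guarantee this.

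### 1.1 Cell complexity and load

The *trace* of a row $e$ on $W\subseteq V$ is $e\cap W$. The distinct traces of size $k$ are the *cells* of depth $k$ of [5]. An instance has *shallow cell complexity* (SCC) $f$ if, for $1\le k\le n$, any $n$ columns carry at most $f(n,k)$ distinct traces of size at most $k$. The SCC is *linear* if $f(n,k)=\phi nk^c$ for constants $\phi$ and $c$. Hidden constants may depend on $\phi$ and $c$, and $\log$ is to base two.

**Definition 1.1. (Load)** *The* load *of a list $C_1,\dots,C_q$ of covers, with repetitions allowed, is the largest number of its members that contain a common column.*

If some row has size $L$, then a list of load $t$ has $q\le tL$ members. By [5], linear SCC allows $q=\Omega(tL)$ once $t$ is large enough in terms of the instance. Our main result shows that no fixed $t$ is enough.

**Theorem 1.1.** *For every $L\ge2$ there is an $L$-uniform instance, with SCC $O(nk^3)$ for an absolute hidden constant, such that for every integer $t\ge1$, every list of covers of load at most $t$ has fewer than*
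$$3t^2L^{1-2^{-t}}$$
*members.*

The constructions in [1, 7, 14] force any $t+1$ covers to share a column, which amounts to forcing a large chromatic number. Linear SCC bounds the chromatic number, so that approach cannot defeat all loads within one class. Our proof instead tracks a nested family of sets of covers.

### 1.2 Consequences and matching bounds

**Derandomization.** Theorem 1.1 limits how far the sample space in [5] can be reduced.

**Corollary 1.1.** *Fix $C\ge1$. On the instances of Theorem 1.1, a random cover that contains each column with probability at most $C/L$ takes $\Omega(L\log\log L)$ distinct values.*

By the minimax theorem, the same bound holds for any list that contains, for every non-negative weight vector $w$, a cover of weight at most $(C/L)\,w(V)$. It does not apply to methods that look at the weights first. Our instances are not geometric, and $N$ is very large in terms of $L$.

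The corollary is close to best possible, and the dependence on $N$ in the earlier upper bounds can be removed.

**Theorem 1.2.** *Every $L$-deep instance of linear SCC has a list of*
$$q\le L\cdot2^{O(\sqrt{\log L\log\log L})}$$
*covers with load $O(q/L)$.*

This applies, for example, to priority tree cover and to covering by disks or pseudodisks, which have linear SCC [5]. It is an existence statement, and we make no claim about running time.

**Small load.** An instance has *pair density* $d$ if any $n$ columns carry at most $dn$ distinct traces of size two. For uniform instances, this parameter governs the smallest useful load.

**Theorem 1.3.** *Fix an integer $s\ge1$.*

*(a) For every $L\ge2$ there is an $L$-uniform instance with SCC $O(nk^s)$ and pair density $s+\frac12$ in which any $s+1$ covers share a column, and every list of load at most $s+1$ has at most $s\lceil L^{1/s}\rceil+1$ members.*

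*(b) Fix $d<s+1$. Every $L$-uniform instance with linear SCC and pair density $d$ has a list of $\Omega\big((L/\log^2L)^{1/s}\big)$ covers with load at most $s+1$.*

In particular, fix a load $t\ge4$. The instances of Theorem 1.1 have pair density $\frac72$, so their longest lists have between $L^{1/3-o(1)}$ and $O(L^{1-2^{-t}})$ members.

## 2 Proof of Theorem 1.1

A *star* is a family of sets, each containing an element that lies in none of the others. In matrix terms it is an identity submatrix. A family is *$s$-thin* if it contains no star of $s+1$ sets.

### 2.1 The instance

We construct an instance $A_s(L)$ in $(2sL)^L$ stages. The construction extends the sibling-and-path hypergraphs of Pach, Tardos and Tóth [14] and their iterated versions in [1, 7].

Certain sets of columns are called *trails*. Initially there are no columns, and the empty set is the only trail. In each stage, we do the following for every $s$-thin family $\mathcal F$ of trails from earlier stages:

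- Create a *bundle* of $L$ new columns.
- For each column $v$ of the bundle, put $\mathcal F_v=\mathcal F$, and declare $f\cup\{v\}$ to be a trail for every $f\in\mathcal F$.

The rows of $A_s(L)$ are the bundles and the trails of size exactly $L$.

A trail has at most one column from each stage, so its columns are ordered. By induction, its initial segments are trails, and the part preceding a column $v$ belongs to $\mathcal F_v$.

**Lemma 2.1.** *$A_s(L)$ has pair density $s+\frac12$ and SCC $O(nk^s)$, with a constant depending only on $s$.*

*Proof.* Fix $n$ columns. The bundles are disjoint, so they give at most $n$ non-empty traces, of which at most $n/2$ have size two.

Charge each non-empty trace of a trail to its last column $v$. Removing $v$ leaves a trace of a member of $\mathcal F_v$, and these traces form an $s$-thin family. At most $s$ of them are singletons, which gives the pair density.

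Those of size at most $k$ have a union of size at most $sk$, because a minimal subfamily with the same union is a star. Their VC-dimension is at most $s$, because a shattered set of $s+1$ points yields a star of $s+1$ sets. By the Sauer–Shelah lemma there are at most $(sk+1)^s$ of them. ∎

Now fix a list $C_1,\dots,C_q$ of covers. Column $v$ has *color* $i$ if $v\in C_i$, and $\chi(v)$ is its set of colors. A set of columns *misses* a color if none of its columns has that color. We use only two properties of the instance.

**(P1)** A trail that misses a color has fewer than $L$ columns. Otherwise its first $L$ columns would form an uncovered row.

**(P2)** Given an $s$-thin family $\mathcal F$ of trails and a color $i$, there is a new column $v$ of color $i$ such that $f\cup\{v\}$ is a trail for all $f\in\mathcal F$. Indeed, $C_i$ meets the bundle of $\mathcal F$.

We call an application of (P2) an *offer* of $\mathcal F$. The $p$-th offer uses stage $p$, so we may make $(2sL)^L$ successive offers.

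### 2.2 Nested palettes

We prove Theorem 1.1 for $A_3(L)$. Put $\Lambda=3t^2L$, and suppose that a list of load at most $t$ has $q\ge\Lambda L^{-2^{-t}}$ members. Since $q\le tL$, we have $L^{2^{-t}}\ge3t>2$. Hence $t<\log\log L$, and in particular $t+1\le L$.

Let $q_1=q$ and $q_{h+1}=q_h^2/\Lambda$. This sequence is decreasing, and
$$q_{t+1}=\Lambda(q/\Lambda)^{2^t}\ge\Lambda/L\ge2t. \tag{2.1}$$

We maintain disjoint sets of columns $U_1,\dots,U_{t+1}$, and nested sets of colors
$$[q]=J_1\supseteq J_2\supseteq\dots\supseteq J_{t+2},$$
called *palettes*. For $h\le t+1$ and $j\in J_h$, let
$$e_{h,j}=\{u\in U_1\cup\dots\cup U_h:\ j\notin\chi(u)\}.$$
The following invariants will hold for $1\le h\le t+1$.

1. $|J_h|\ge q_h$.
2. Each column of $U_h$ has at most one color in $J_{h+1}$.
3. Two distinct columns of $U_h$ share at most one color in $J_h$.
4. $e_{h,j}$ is a trail for every $j\in J_h$.

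Initially every $U_h$ is empty and every $J_h$ is $[q]$.

**Claim 1.** *If invariants 1 and 4 hold at level $h$, then $|U_h|<2L$.*

*Proof.* By (2.1), some $j\in J_h$ appears on at most $t|U_h|/|J_h|\le|U_h|/2$ columns of $U_h$. The trail $e_{h,j}$ misses $j$, so (P1) gives $|U_h|/2\le|e_{h,j}|<L$. ∎

The next claim is the reason that a single class works for all $t$.

**Claim 2.** *The family $\mathcal E=\{e_{h,j}:h\le t+1,\ j\in J_h\}$ is $3$-thin.*

*Proof.* Suppose that $e_{h_a,j_a}$, for $a=1,\dots,4$, form a star. Let $u_a$ be a private column of the $a$-th set, and let $u_a\in U_{g_a}$, so that $g_a\le h_a$. The four colors $j_a$ are distinct, since two members of $\mathcal E$ with the same color are nested.

Let $g=\min_ag_a$, and assume that $g_1=g$. Every $h_b$ is at least $g$, so all four colors lie in $J_g$. Moreover, a column of $U_g$ can lie outside $e_{h_b,j_b}$ only by having color $j_b$. Thus
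$$g_a=g\ \text{ and }\ b\ne a\quad\Longrightarrow\quad j_b\in\chi(u_a).$$

If a second index has level $g$, say $g_2=g$, then $u_1$ and $u_2$ share $j_3$ and $j_4$. This contradicts invariant 3. Otherwise $h_2,h_3>g$, so $j_2$ and $j_3$ are two colors of $u_1$ in $J_{g+1}$. This contradicts invariant 2. ∎

We can therefore perform the following step.

**Offer.** Offer $\mathcal E$, with any color, and obtain a column $v$. The $t+2$ numbers $|\chi(v)\cap J_h|$ are non-increasing in $h$ and lie in $\{0,\dots,t\}$. Two consecutive ones are therefore equal, so for some $h\le t+1$,
$$\chi(v)\cap J_h\subseteq J_{h+1}. \tag{2.2}$$

**Insert.** Add $v$ to $U_h$, and empty $U_{h+1},\dots,U_{t+1}$.

**Reset.** Form the graph on $J_h$ in which two colors are adjacent if some column of $U_h$ has both. Replace each of $J_{h+1},\dots,J_{t+2}$ by one and the same maximum independent set of this graph.

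**Claim 3.** *The step preserves the invariants.*

*Proof.* Nothing changes at levels below $h$.

At level $h$, the palette is unchanged. Each $e_{h,j}$ either stays the same or gains $v$, and so remains a trail by (P2). By (2.2), any color of $J_h$ that $v$ shares with an older column $u\in U_h$ lies in the old $J_{h+1}$. There $u$ has at most one color, so invariant 3 persists. Invariant 2 holds because the new $J_{h+1}$ is independent.

By Claim 1, the graph has at most $2L\binom t2\le t^2L$ edges. Turán's theorem gives
$$|J_{h+1}|\ge\frac{|J_h|^2}{|J_h|+2t^2L}\ge\frac{q_h^2}{\Lambda}=q_{h+1}.$$
So invariant 1 holds at all levels $h'>h$. At those levels invariants 2 and 3 are vacuous, and invariant 4 holds because $e_{h',j}=e_{h,j}$. ∎

Each step increases the vector $(|U_1|,\dots,|U_{t+1}|)$ lexicographically. By Claim 1, this vector takes at most $(2L)^{t+1}$ values. But we can perform $(2L)^{t+1}\le(6L)^L$ steps, a contradiction. This proves Theorem 1.1.

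*Proof of Corollary 1.1.* Suppose that the random cover takes $Q$ values, with probabilities $p_1,\dots,p_Q$. List the $i$-th value $\lfloor2Qp_i\rfloor$ times. This list has at least $Q$ members, and its load is at most $t=\lfloor2CQ/L\rfloor$. By Theorem 1.1,
$$\frac{tL}{2C}\le Q<3t^2L^{1-2^{-t}}.$$
Hence $2^t\log(6Ct)>\log L$. It follows that $t\ge(1-o(1))\log\log L$, and $Q\ge tL/(2C)$ gives the result. ∎

## 3 Proof of Theorem 1.2

We may assume that $L$ is large. We use two standard facts about a family of subsets of a finite set $Y$ whose VC-dimension is at most a constant $D$.

- *Packing* [11]. For $0<\eta\le1$, there are $O(\eta^{-D})$ members such that every member differs from one of them in at most $\eta|Y|$ points.
- *Nets* [12]. For $0<\gamma,\delta\le\frac12$, a sample of $O(\gamma^{-1}\log\frac1{\gamma\delta})$ independent uniform points meets every member of density at least $\gamma$, with probability at least $1-\delta$.

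We first construct short lists of samples that work for all such families at once. We then transfer them to the instance by labeling its columns.

### 3.1 Samplers for bounded VC-dimension

Fix constants $D\ge1$ and $0<\beta<1$, and let $\ell$ be a large power of two. We begin with the usual existence bound for averaging samplers (see [17]).

**Lemma 3.1.** *Let $\Omega$ and $Y$ be finite sets, and let $0<\theta<\frac12$. There are sequences $R_\omega$, $\omega\in\Omega$, each of $\sigma=O(\theta^{-2}\log(|\Omega|/\theta))$ points of $Y$, with the following property. For every $g:Y\to[0,1]$, the averages of $g$ over $R_\omega$ and over $Y$ differ by more than $\theta$ for fewer than $|Y|$ indices $\omega$.*

*Proof.* Choose all points independently and uniformly. After rounding to multiples of $\theta/3$, it suffices to achieve error $\theta/3$ for at most $(4/\theta)^{|Y|}$ functions. By Hoeffding's inequality, the probability that one of them has $|Y|$ bad indices is at most
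$$\Big(\frac4\theta\cdot|\Omega|\cdot2\exp(-2\sigma\theta^2/9)\Big)^{|Y|},$$
which is less than one for suitable $\sigma$. ∎

The next lemma reuses one such sequence at every level of a tree, with independent shifts. This is in the spirit of the seed reuse of Saks and Zhou [15].

**Lemma 3.2.** *There is a power of two $E=2^{\Theta(\sqrt{\log\ell\log\log\ell})}$ such that the following holds whenever $1\le m\le\ell$ and $|\Omega|\le\ell^2$. There are multisets $T_\omega\subseteq[\ell]$, $\omega\in\Omega$, of a common size at most $E\ell/m$. For every family $\mathcal F$ on $[\ell]$ of VC-dimension at most $D$, and all but at most $m$ indices $\omega$, every member of density $\mu\ge\log^{-3}\ell$ has density at least $\mu/4$ in $T_\omega$.*

*Proof.* Put
$$B=2^{\lceil\sqrt{\log\ell\log\log\ell}\,\rceil},\qquad\theta=\frac1{40\log^4\ell}.$$
Let $K$ be a sufficiently large constant times $(B/\theta)^{D+1}$, rounded up, so that $K=B^{O(1)}$. Lemma 3.1 gives a list $\mathcal R$ of $K$ sequences in $\mathbb Z_B$, each of length $\sigma=\log^{O(1)}\ell$.

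If $m<K$, take $T_\omega=[\ell]$. Otherwise let $j$ be largest with $B^jK\le m$, and identify $[\ell]$ with $\mathbb Z_B^j\times Z$ for a set $Z$.

A *seed* is a pair $(x,R)$ with $x\in\mathbb Z_B^j$ and $R=(r_1,\dots,r_\sigma)\in\mathcal R$. There are at most $m$ seeds. The *sample* of a seed is the multiset
$$\{(x_1+r_{a_1},\dots,x_j+r_{a_j},z):\ a\in[\sigma]^j,\ z\in Z\}.$$

Fix $\mathcal F$. For $w\in\mathbb Z_B^i$, let $\mu_f(w)$ be the density of $f$ among the points beginning with $w$. For $i<j$ and $y\in\mathbb Z_B$, define
$$\operatorname{err}(w,y,R)=\max_{f\in\mathcal F}\Big|\frac1\sigma\sum_{a=1}^\sigma\mu_f(w,y+r_a)-\mu_f(w)\Big|.$$

Fix $w$ and $y$, and apply the packing bound with $\eta=\theta/B$ to the points beginning with $w$. It shows that every function $r\mapsto\mu_f(w,y+r)$ on $\mathbb Z_B$ is uniformly within $\theta$ of one of $O((B/\theta)^D)$ such functions. Each of these has fewer than $B$ bad sequences in $\mathcal R$. By the choice of $K$, the error is at most $3\theta$ for all but a $\theta$ fraction of $\mathcal R$. Hence
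$$\mathbb E_R\operatorname{err}(w,y,R)\le4\theta. \tag{3.1}$$

Now choose a seed uniformly at random. For $a\in[\sigma]^i$, write $w_a=(x_1+r_{a_1},\dots,x_i+r_{a_i})$, and let $\alpha_i(f)$ be the average of $\mu_f(w_a)$ over $a$. Then $\alpha_0(f)$ is the density of $f$, and $\alpha_j(f)$ is its density in the sample. Also,
$$\max_f|\alpha_{i+1}(f)-\alpha_i(f)|\le\sigma^{-i}\sum_{a\in[\sigma]^i}\operatorname{err}(w_a,x_{i+1},R).$$

For fixed $a$, the pair $(w_a,x_{i+1})$ is uniform for every value of $R$, and so is independent of $R$. Thus (3.1) yields
$$\mathbb E\max_f|\alpha_j(f)-\alpha_0(f)|\le4\theta j\le\tfrac1{10}\log^{-3}\ell.$$
By Markov's inequality, at least $\frac45$ of the seeds have this maximum at most $\frac12\log^{-3}\ell$. Call those seeds *good*.

Apply Lemma 3.1 again, with error $\frac14$ and with $Y$ the set of seeds. It assigns $O(\log\ell)$ seeds to each $\omega\in\Omega$, independently of $\mathcal F$. Let $T_\omega$ be the multiset union of their samples. For all but $m$ indices, at least half of the assigned seeds are good, which gives density at least $\mu/4$.

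Finally, $B^j>m/(BK)$ and $j\le\log\ell/\log B$. Therefore
$$|T_\omega|=O(\log\ell)\,\sigma^j\ell/B^j\le O(\log\ell)\,\sigma^jBK\,\ell/m\le E\ell/m$$
for a suitable $E$. ∎

**Lemma 3.3.** *There are a power of two $q=\ell E^{O(1)}$, and sets $S_{r,\omega}\subseteq[\ell]$ of size at most $k_r$ for $1\le r\le\log q$ and $\omega\in[q]$, such that:*

*(a) $\sum_rr^{2D}2^{-r}k_r=O(1)$;*

*(b) if a family on $[\ell]$ has VC-dimension at most $D$ and all its members have density at least $\beta/r^2$, then for all but at most $q2^{-r}$ indices $\omega$, the set $S_{r,\omega}$ meets every member.*

*Proof.* Identify $[q]$ with $\Omega_1\times\Omega_2$, where $|\Omega_1|=2\ell E^2$ and $|\Omega_2|=E^{D+4}$. For large $\ell$ we have $q\le\ell^2$, and $\beta/r^2\ge\log^{-3}\ell$ for all $r\le\log q$.

*Case $2^r>E^2$.* Use the multisets of Lemma 3.2 with $\Omega=[q]$ and $m=\min\{\ell,q2^{-r}\}$. Then (b) holds, and $2^{-r}k_r\le1/E$. These values of $r$ contribute $o(1)$ to the sum in (a).

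*Case $2^r\le E^2$.* Apply Lemma 3.2 with $\Omega=\Omega_1$ and $m=\ell$. Regard each resulting multiset as a sequence of length $k\le E$.

For each $\omega_2\in\Omega_2$, independently choose $k_r=O(r^3)$ random positions in $[k]$. Fix a family on $[k]$ of VC-dimension at most $D$ whose members have density at least $\beta/(4r^2)$. By the net bound, the positions chosen for $\omega_2$ fail to meet all its members with probability at most $2^{-r}/12$.

Put $b=2^{-r-1}|\Omega_2|\ge E^{D+2}/2$. By the Chernoff bound, the probability of at least $b$ failures is at most $2^{-b}$. There are at most $2^{k(k+1)^D}<2^b$ such non-empty families, by the Sauer–Shelah lemma. Hence one choice of positions has fewer than $b$ failures for every family.

Let $S_{r,(\omega_1,\omega_2)}$ consist of the entries of $T_{\omega_1}$ at the positions chosen for $\omega_2$. For all but $\ell$ values of $\omega_1$, a family as in (b) pulls back along $T_{\omega_1}$ to a family on $[k]$ of the kind just considered. The number of failing indices is thus at most
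$$\ell|\Omega_2|+|\Omega_1|\,b\le q2^{-r}.$$
These values of $r$ contribute $\sum_rO(r^{2D+3}2^{-r})=O(1)$ to (a). ∎

### 3.2 From samplers to covers

We order and label the columns by degeneracy, as in [3, 5, 16].

Given $n$ columns, join two of them if they lie in a common trace of size at most $L$. This graph has $O(Ln)$ edges, by the argument of Clarkson and Shor [6]. Indeed, keep each column with probability $1/L$. Each edge becomes a trace of size two with probability at least $1/(3L^2)$, whereas the expected number of such traces is $O(n/L)$.

Repeatedly remove a column of minimum degree, recompute the graph on the remaining columns, and order $V$ in reverse order of removal. Let $e^*$ consist of the first $L$ columns of a row $e$. Let $P(v)$ be the set of columns that precede $v$ and lie with $v$ in some $e^*$. All of them were neighbors of $v$ when it was removed. Hence $|P(v)|\le\kappa L$ for a constant $\kappa\ge1$.

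A set of $n$ columns shattered by the rows satisfies $2^n\le\phi n^{c+1}$, so the rows have bounded VC-dimension. The same then holds for intersections of rows with intervals of the order. Let $D$ be a bound for the latter family.

Let $\ell$ be the least power of two that is at least $2\kappa L$, and apply Lemma 3.3 with $\beta=1/(32\kappa)$. Put $p=\log q$. Split off consecutive segments $e^1,\dots,e^p$ from the start of each $e^*$, with $|e^r|=\lceil L/(4r^2)\rceil$. Their total size is less than $L$.

We process the columns in order, giving each $v$ a label $\lambda(v)\in[\ell]\setminus\lambda(P(v))$. The labels within each $e^*$ are then distinct.

Let $M_0(v)=[q]$. For $r\ge1$, let $M_r(v)$ be the set of indices $\omega$ such that, for some row $e$, the column $v$ lies in $e^*$ after $e^r$ and
$$\lambda(e^r)\cap S_{r,\omega}=\emptyset.$$
These sets depend only on labels already chosen. Put $v$ into $C_\omega$ if either

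- $\omega\in M_{r-1}(v)$ and $\lambda(v)\in S_{r,\omega}$ for some $1\le r\le p$, or
- $\omega\in M_p(v)$.

Among the permitted labels, choose one that puts $v$ into the fewest sets $C_\omega$.

**Claim 4.** *Every $C_\omega$ is a cover.*

*Proof.* Fix a row $e$, and take the least $r$ for which some $v\in e^r$ has $\lambda(v)\in S_{r,\omega}$. Then $\omega\in M_{r-1}(v)$, so $v\in C_\omega$. If there is no such $r$, the last column $v$ of $e^*$ has $\omega\in M_p(v)$. ∎

**Claim 5.** *For $r\ge1$ we have $|M_r(v)|=O(r^{2D}2^{-r}q)$.*

*Proof.* The segments $e^r$ in the definition of $M_r(v)$ are subsets of $P(v)$. By the packing bound, there are $O(r^{2D})$ of them, called *centers*, such that each segment $f$ differs from some center $f_0$ in at most $L/(8r^2)$ columns. In that case
$$|f\cap f_0|\ge L/(8r^2)\ge\beta\ell/r^2.$$
The labeling is injective on $f_0$. So the sets $\lambda(f\cap f_0)$, over the segments $f$ assigned to $f_0$, form a family of VC-dimension at most $D$. Apply Lemma 3.3(b) to each center. ∎

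At least $\ell/2$ labels are permitted for $v$. By averaging over them, the number of covers containing $v$ is at most
$$\frac2\ell\sum_{r=1}^p|M_{r-1}(v)|\,k_r+|M_p(v)|.$$
By Claim 5 and Lemma 3.3(a), this is $O(q/\ell)+O(p^{2D})=O(q/L)$. This proves Theorem 1.2.

## 4 Proof of Theorem 1.3

### 4.1 The lower bound

We use $A_s(L)$, whose parameters are given by Lemma 2.1. Every offer in this subsection requests a fixed color $0$.

Suppose first that $s+1$ covers, with colors $0,\dots,s$, have no common column. The argument here is essentially that of [7, 14]. Keep trails $f_1,\dots,f_s$, initially empty, with $f_l$ missing color $l$. Offer these $s$ trails. The returned column has color $0$, so it lacks some color $l\ge1$, and we add it to $f_l$. Within $sL$ offers this contradicts (P1).

Next put $b=\lceil L^{1/s}\rceil$, and suppose that $sb+2$ covers have load at most $s+1$. Name their colors $0$, $*$, and $(l,i)$ for $l\in[s]$ and $i\in[b]$.

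We go through the first $L$ words $a\in[b]^s$ in lexicographic order. For each we find a column $v_a$ whose colors are exactly
$$0,\ (1,a_1),\ \dots,\ (s,a_s).$$
We maintain the following invariant. For each word $w$ of length less than $s$, consider the sequence of columns $v_{a'}$ found so far for which $a'$ begins with $w$. Every initial segment of this sequence is a trail.

To find $v_a$, define for $l\in[s]$
$$Y_l=\{v_{a'}:a'<a,\ a'\text{ and }a\text{ agree in the first }l-1\text{ places}\},$$
$$X_l=\{v_{a'}\in Y_l:a'_l<a_l\}.$$
These are trails by the invariant, and $X_l$ misses the color $(l,a_l)$. Moreover,
$$Y_s\subseteq\dots\subseteq Y_1=X_1\cup\dots\cup X_s.$$

Start with $f_l=X_l$, and repeatedly offer $\{f_1,\dots,f_s,Y_1,\dots,Y_s\}$. We will always have $f_l\supseteq X_l$. A star in this family contains at most one $Y_l$, and it cannot contain a $Y_l$ together with all of $f_1,\dots,f_s$. So the family is $s$-thin.

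If the returned column lacks some color $(l,a_l)$, add it to that $f_l$ and offer again. By (P1), within $sL$ offers we obtain a column with all $s$ of these colors. It also has color $0$, so the load bound leaves room for no others. Take it as $v_a$. The sets $Y_l\cup\{v_a\}$ are trails, which restores the invariant.

After at most $sL^2$ offers, the $L$ columns $v_a$ form a trail that misses $*$. This contradicts (P1) and proves part (a).

### 4.2 The upper bound

We first divide the columns into layers. The closure step resembles the closure lemma for sparse graphs of Drange et al. [8].

**Lemma 4.1.** *Under the assumptions of part (b), there are $\Delta=L^{O(1)}$ and sets $V=Z_0\supseteq Z_1\supseteq\cdots$, eventually empty, such that for every $v\in Z_j\setminus Z_{j+1}$:*

*(i) $v$ lies in at most $\Delta$ distinct traces on $Z_j$;*

*(ii) the traces on $Z_{j+2}$ of the rows containing $v$ form an $s$-thin family.*

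*Proof.* For $Z\subseteq V$, let $X(Z)$ be the set of $v\notin Z$ for which the traces on $Z$ of the rows containing $v$ are not $s$-thin. For each such $v$, fix $s+1$ rows containing $v$ whose traces form a star, with private columns $u_1,\dots,u_{s+1}\in Z$.

Mark every column independently with probability $p=1/(2(s+1)L)$. Call $v$ *lucky* if the marked columns in its $s+1$ rows are exactly $v,u_1,\dots,u_{s+1}$. This has probability at least $p^{s+2}/2$.

Let $Q$ be the set of lucky columns. On $Q$ together with the marked columns of $Z$, each lucky $v$ gives $s+1$ traces $\{u_a,v\}$. Thus $(s+1)|Q|\le d(|Z|+|Q|)$, and so $|Q|=O(|Z|)$. Taking expectations shows that $G(Z)=Z\cup X(Z)$ satisfies $|G(Z)|\le K|Z|$ for some $K=L^{O(1)}$ with $K\ge1$.

Put $\Delta=4K\phi L^{c+1}$. Let $H(Z)$ be the set of columns of $Z$ that lie in more than $\Delta$ distinct traces on $Z$. Counting incidences gives $|H(Z)|\le|Z|/(4K)$. Both $G$ and $H$ are monotone under inclusion.

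Start with $Z_0=V$ and all other $Z_j$ empty. Repeatedly set, simultaneously for all $j\ge1$,
$$Z_j\leftarrow H(Z_{j-1})\cup G(Z_{j+1}).$$
By monotonicity the sets only grow. The size bounds on $G$ and $H$ show that $|Z_j|\le(2K)^{-j}N$ is preserved. The process therefore reaches a fixed point, which is nested and satisfies (i) and (ii). ∎

Let $s+1\le q\le L$, and put $\tau=\ln(9qL\Delta)=O(\log L)$. We give each column at most $s+1$ colors from $[q]$, treating the layers $Z_j\setminus Z_{j+1}$ in decreasing order of $j$.

**The first $s$ colors.** Let $v\in Z_j\setminus Z_{j+1}$. For each color $i$, let $W_i$ be the union of those traces $e\cap Z_{j+2}$, with $v\in e$, that miss $i$. Choose a minimal set of colors $I(v)$ with
$$\bigcup_{i\in I(v)}W_i=\bigcup_{i\in[q]}W_i.$$
Minimality yields a star of $|I(v)|$ such traces, so $|I(v)|\le s$ by (ii). Pad $I(v)$ to exactly $s$ colors, and give them all to $v$. Let $J(v)$ consist of the smallest $s-1$ of them.

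This rule has the following consequence.

> $(\dagger)$ If a row $e\ni v$ misses a color, then no $u\in e\cap Z_{j+2}$ has all the colors of $I(v)$.

Indeed, $u$ lies in some $W_i$, hence in one with $i\in I(v)$, and so it lacks that color $i$.

**The last color.** For a row $e$ and a set $J$ of $s-1$ colors, define
$$T_j=\{v\in e\cap(Z_j\setminus Z_{j+1}):J(v)=J\}.$$
Let $M_j$ be the set of colors missed by $\{u\in e\cap Z_j:J(u)=J\}$.

Give each column of the current layer one further color, uniformly at random. When $T_j\ne\emptyset$, call the pair $(e\cap Z_j,J)$ *bad* if there is a non-empty $M'\subsetneq M_{j+2}$ such that no random color on $T_j$ lies in $M'$ and
$$|T_j|>\tau q\log\frac{|M_{j+2}|}{|M'|}.$$

If $|M'|\le|M_{j+2}|/2$, then $|T_j|>\tau q$ and the random colors on $T_j$ omit some color. This has probability at most $q\exp(-\tau)$.

Otherwise, put $g=|M_{j+2}\setminus M'|$. The logarithm is then at least $g/|M'|$, so a given $M'$ is avoided with probability at most $\exp(-\tau g)$. There are at most $q^g$ choices of $M'$ for each $g\ge1$.

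In total, a pair is bad with probability at most $3q\exp(-\tau)=1/(3L\Delta)$. By (i), each bad event shares a variable with at most $L\Delta$ events, itself included. The Lovász Local Lemma [2] therefore lets us choose the last colors so that no pair is bad.

**Every row receives every color.** Suppose that $e$ misses a color, and fix $J$. All the sets $M_j$ are then non-empty.

If $v\in T_j$, then by $(\dagger)$ the color in $I(v)\setminus J$ belongs to $M_{j+2}\setminus M_j$. We may thus take $M'=M_j$ in the definition of a bad pair. Since no pair is bad,
$$|T_j|\le\tau q\log\frac{|M_{j+2}|}{|M_j|}.$$
This also holds when $T_j$ is empty.

Summing over $j$, the right side telescopes to at most $2\tau q\log q$. Summing over the at most $q^{s-1}$ sets $J$ gives
$$L=|e|\le2\tau q^s\log q.$$
For large $L$, this fails for some $q=\Omega((L/\log^2L)^{1/s})$. For that $q$, every color class is a cover, and the load is at most $s+1$. This proves part (b).

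**Remark.** Lists of dominating sets with load $r$ were studied as *$r$-configurations* in [9]. For general instances of linear SCC, our results place the least load that guarantees $q=\Omega(tL)$ between $\Omega(\log\log L)$ and $2^{O(\sqrt{\log L\log\log L})}$. We do not know its exact order.
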